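# Sharp Lower Bounds for Deterministic Half-Space Methods in Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subgradient methods for equilibrium problems replace the feasible set by half-spaces which contain it. We study how efficiently a deterministic algorithm can use such half-spaces to locate a ball of radius $\varepsilon$ in a bounded region of an $n$-dimensional Hadamard manifold. In constant curvature, $O(n\ln(1/\varepsilon))$ half-spaces suffice. We show that this fails for curvature arbitrarily close to $-1$. If the metric is known, the worst case is $\Theta(n^2\ln(1/\varepsilon))$ for small $\varepsilon$. If the metric is explored one geodesic at a time and these calls are counted, no bound polynomial in $n$ and $\ln(1/\varepsilon)$ holds. In this model, for every $\gamma\in(0,1]$ and small $\varepsilon$, at least $\varepsilon^{-2+\gamma}$ calls are needed in polylogarithmic dimension, so the elementary subgradient method has the optimal exponent. With bounded derivatives of the curvature, the complexity at $\varepsilon=2^{-n}$ is $n^{\Theta(\ln n)}$. As an application, the extragradient method has the optimal exponent, in the same model and in polylogarithmic dimension, for Lipschitz variational inequalities with a Minty solution.

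## 1. Introduction

The equilibrium problem [1] asks for a point $x$ of a convex set $K$ such that $g(x,y)\ge0$ for all $y\in K$. Colao et al. [2] studied it in Hadamard manifolds. Minimizing over $K$ is often the expensive part of an algorithm for this problem. The subgradient extragradient method [3] therefore performs one of its two steps over a half-space, and the relaxed projection method [4] uses half-spaces only. Oyewole and Reich [5] use the first of these ideas in Hadamard manifolds, with the sets
$$T(x,u)=\{y:\langle u,\exp_x^{-1}y\rangle\le0\}. \tag{1}$$
We ask how much can be done with these sets alone.

In Euclidean space, the centre-of-gravity method locates a ball of radius $\varepsilon$ with $O(n\ln(1/\varepsilon))$ half-spaces, and the ellipsoid method does so in polynomial time [6]. Both methods work in hyperbolic space, where the sets (1) are ordinary half-spaces of the Klein model (see [7]). In variable curvature these sets need not be convex [8,9]; see [10] for related rigidity results.

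Nevertheless, Rusciano [11] proved that $O(n^2\ln(1/\varepsilon))$ half-spaces suffice when the curvature and the radius of the region are bounded. His method has no known efficient implementation. Criscitiello, Martínez-Rubio and Boumal [7] asked for a deterministic polynomial counterpart of the ellipsoid method for geodesically convex minimization. The lower bounds in [12–15] describe the effect of a large radius in negative curvature, and [14] treats a cutting-plane game in hyperbolic space. Here the radius is at most one, and the difficulty comes from an arbitrarily small variation of the curvature.

Our results concern deterministic algorithms and sectional curvature in $[-1-\delta,-1+\delta]$, for any fixed $\delta\in(0,1/2]$.

(i) Suppose that the metric is accessed along geodesics, as it is through exponential maps, their inverses and parallel transports, and that these calls are counted. Then there is no polynomial half-space method. One needs $2^{\lfloor n/8\rfloor}$ calls for an $\varepsilon$ with $\ln(1/\varepsilon)=O(n\ln n)$, and $\varepsilon^{-2+\gamma}$ calls in polylogarithmic dimension.

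(ii) In the same model, bounding finitely many derivatives of the curvature does not restore polynomial complexity. At $\varepsilon=2^{-n}$, the complexity becomes $n^{\Theta(\ln n)}$.

(iii) Even if the metric is completely known, Rusciano's bound is optimal up to a constant, for $n\ge9$ and $\varepsilon\le(\delta/n)^C$.

(iv) The exponent in (i) also applies to Lipschitz variational inequalities with a Minty solution. In Euclidean space, these are solvable in polynomial time [16].

Thus the question of [7] has a negative answer for methods which rely only on separating half-spaces and on this access to the geometry. We do not settle it for methods which exploit the convexity of an objective function.

We use resisting oracles [6], with bump functions added along the queries as in [13]. Our bumps perturb the metric. Their realization uses Epstein's envelopes of horospheres [17] and a classical identity for Codazzi tensors.

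Section 2 defines the model, and Section 3 proves the lower bounds. Section 4 contains applications, Section 5 the matching upper bounds, and Section 6 the conclusions.

## 2. Preliminaries

In a Hadamard manifold, $\exp_y^{-1}$ is $1$-Lipschitz and
$$d^2(\exp_yv,p)\ge d^2(y,p)-2\langle v,\exp_y^{-1}p\rangle+\|v\|^2. \tag{2}$$
If the curvature is at least $-2$ and $d(y,p)\le2$, then also [18]
$$d^2(\exp_yv,p)\le d^2(y,p)-2\langle v,\exp_y^{-1}p\rangle+3\|v\|^2. \tag{3}$$

We write $x\cdot y$, $|x|$, $B(x,r)$ and $[x,y]$ for the Euclidean product, norm, ball and segment. The Klein model is the open unit ball $\mathbb B\subset\mathbb R^n$, with centre $o$ and metric
$$\mathfrak h=\frac{|dx|^2}{1-|x|^2}+\frac{(x\cdot dx)^2}{(1-|x|^2)^2}.$$
Its geodesics are straight lines, and $|dx|^2\le\mathfrak h\le(1-|x|^2)^{-2}|dx|^2$. We denote its distance by $d_{\mathfrak h}$ and its inverse exponential map by $\log$.

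Fix an integer $q\ge0$ and $\delta\in(0,1/2]$. The letters $c$ and $C$ denote positive constants which depend only on $q$. Tensors and derivatives carry their norms as multilinear maps. For a function $h$, let $\|h\|_r$ be the largest norm of its derivatives of orders $0,\dots,r$ on $\overline{\mathbb B}$.

**Definition 1.** A smooth metric $\mathfrak g$ on $\mathbb B$ is *$(\delta,q)$-hyperbolic* if $(1-\delta)\mathfrak h\le\mathfrak g\le(1+\delta)\mathfrak h$, its sectional curvatures lie in $[-1-\delta,-1+\delta]$, and its curvature tensor satisfies $\|\nabla^jR\|\le\delta$ for $1\le j\le q$.

Such a metric makes $\mathbb B$ a Hadamard manifold. The symbols $d$, $\exp$ and $\langle\cdot,\cdot\rangle$ refer to it.

**The half-space problem HS$(\varepsilon)$.** Let $p$ be an unknown point with $|p|\le1/2$, so that $d(o,p)\le1$, and let $K=\{y:d(y,p)\le\varepsilon\}$. An *$\varepsilon$-cut* at $x$ is a unit tangent vector $u$ such that
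$$\langle u,\exp_x^{-1}p\rangle\le-\varepsilon.$$
It satisfies $K\subset T(x,u)$. A query $x\notin K$ is answered by an arbitrary $\varepsilon$-cut at $x$. The problem is solved when a point of $K$ is queried.

All algorithms are deterministic, and computation is free. In the *known model*, the algorithm is given $\mathfrak g$. In the *geodesic model*, it learns $\mathfrak g$ through geometric calls. Such a call names a geodesic, by two points or by initial data, and returns the complete geodesic with all derivatives of $\mathfrak g$ along it. One call thus provides an exponential, an inverse exponential, a distance or a parallel transport. In this model we count both queries and geometric calls.

For $|a|\le3/5$ and $x\in\mathbb B\setminus\{a\}$, let $\Theta(x,a)$ be the point where the ray from $a$ through $x$ meets the unit sphere. Then
$$|\Theta(x,a)-\Theta(x',a')|\le C\,\frac{|x-x'|+|a-a'|}{|x-a|}, \tag{4}$$
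$$|\Theta(x,a)-\Theta(x',a)|\ge\tfrac12\,\Delta\,|x-x'|, \tag{5}$$
where $\Delta$ is the Euclidean distance from $a$ to the line through $x$ and $x'$. Inequality (4) holds because $\Theta$ is a Lipschitz function of $a$ and $(x-a)/|x-a|$. For (5), compare the area of the triangle $a,x,x'$ with that of the larger triangle $a,\Theta(x,a),\Theta(x',a)$.

Finally, $U_e$ denotes the normalized hyperbolic gradient of $x\mapsto e\cdot x$, where $|e|=1$, and $U_{\rm rad}$ denotes the hyperbolic gradient of $d_{\mathfrak h}(o,\cdot)$.

## 3. Main Results

### 3.1. Lenses

We change the metric near $p$ so that, when viewed from the direction $\theta$, the point $p$ appears to lie at
$$a_h(\theta)=\frac{p+\nabla h(\theta)}{1+\theta\cdot\nabla h(\theta)-h(\theta)},\qquad|\theta|=1. \tag{6}$$
Here $h$ is any sufficiently small function. It is essential that only two derivatives of $h$ enter the curvature.

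**Lemma 1.** *Let $|p|\le1/2$ and $0<\rho\le1/40$, and let $h$ be smooth with $\|h\|_{q+2}\le c\delta\rho^C$. There is a $(\delta,q)$-hyperbolic metric, equal to $\mathfrak h$ outside $B(p,\rho)$, with the following property. For each $x\notin B(p,\rho)$, there is a unit vector $\theta$ such that $a=a_h(\theta)$ satisfies:*

*(i) $\theta=\Theta(x,a)$ and $|a-p|\le C\|h\|_1\le\rho/2$;*

*(ii) the geodesic from $x$ to $p$ lies in $[x,a]\cup B(p,\rho)$;*

*(iii) $\exp_x^{-1}p=\kappa\log_xa$ for some $\kappa\ge1/2$.*

**Proof.** *The outgoing rays.* Let $\{\cdot,\cdot\}$ be the Lorentz form on vectors $X=(X_0,\bar X)\in\mathbb R^{1+n}$. Identify the hyperboloid $\{X,X\}=-1$, $X_0>0$, with $\mathbb B$ through $X\mapsto\bar X/X_0$. Let $\mathbf p$ correspond to $p$, and let $(S,\sigma)$ be the unit sphere of $\mathbf p^\perp$. Put $H(X)=\mathbf p_0X_0h(\bar X/X_0)$. For $v\in S$, define
$$e^{-\psi}=1-H(\mathbf p+v),\quad \xi=e^\psi(\mathbf p+v),\quad P=\mathbf p+\operatorname{grad}H(\xi),\quad \eta=2P+\{P,P\}\xi,$$
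where the gradient is Lorentzian.

By homogeneity, $\{\mathbf p,\xi\}+H(\xi)=-1$. Euler's identity gives $\{P,\xi\}=-1$, and differentiation gives $\{P,d\xi\}=0$. Hence $\xi$ and $\eta$ are null, $\{\xi,\eta\}=-2$, and $d\xi$ and $d\eta$ are orthogonal to both. We may therefore write
$$d\eta=-d\xi\circ(I+E)$$
for an endomorphism $E$ of $TS$.

Let $D$ be the Levi-Civita connection of $\tilde\sigma=\{d\xi,d\xi\}=e^{2\psi}\sigma$. The identity $d\{\eta,d\xi\}=0$ shows that $E$ is symmetric. The tangential part of $d(d\eta)=0$ gives the Codazzi equation $d^DE=0$. By the defining formulas, the $C^{q+2}$ norm of $\psi$ and the $C^q$ norm of $E$ are at most $C\|h\|_{q+2}$.

The curves $r\mapsto X(r,v)=\frac12(e^r\xi+e^{-r}\eta)$ are hyperbolic geodesics of unit speed, and
$$X^*\mathfrak h=dr^2+\tilde\sigma(L^0\cdot,L^0\cdot),\qquad L^0=(\sinh r)I-\tfrac12e^{-r}E.$$

*The metric.* Let $r_0=\rho/4$. Choose smooth cutoffs $\chi_1$ and $\chi_2$ which rise from $0$ to $1$ inside $(r_0,2r_0)$ and $(2r_0,3r_0)$, respectively, with $j$th derivatives $O(r_0^{-j})$. In polar coordinates on $\mathbf p^\perp$, set
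$$\tilde{\mathfrak g}=dr^2+e^{2\chi_1\psi}\sigma(L\cdot,L\cdot),\qquad L=(\sinh r)I-\tfrac12\chi_2e^{-r}E.$$
This is the standard hyperbolic metric for $r\le r_0$, and it equals $X^*\mathfrak h$ for $r\ge3r_0$. For $r_0\le r\le2r_0$, its curvature involves at most two derivatives of $\psi$.

For $2r_0\le r\le3r_0$, let primes denote derivatives in $r$. Both $L$ and $L'$ satisfy the Codazzi equation on each level sphere. The connection $L^{-1}\circ D\circ L$ is therefore torsion-free, and so it is the Levi-Civita connection of that sphere. Its curvature is $L^{-1}R^DL$. The shape operator is $A=L^{-1}L'$, and its exterior covariant derivative is $L^{-1}d^DL'=0$. Consequently, for vectors $V,W$ tangent to the sphere,
$$R(V,W)\partial_r=0,\qquad R(V,\partial_r)\partial_r=-L^{-1}L''V.$$
The Gauss equation expresses the remaining components through $L^{-1}R^DL$ and $A$. No derivative of $E$ occurs.

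In both shells, $\nabla^jR$ thus involves at most $j$ derivatives of $E$ and $j+2$ derivatives of $\psi$. The expressions use only products, compositions and inverses, without traces, and they take their hyperbolic values at $h=0$. For $j\le q$, they differ from those values by at most $C\rho^{-C}\|h\|_{q+2}$, independently of $n$.

*Transfer to $\mathbb B$.* Let $X^0=\mathbf p\cosh r+v\sinh r$, and let $\Phi$ be the normalization of $(1-\chi_2)X^0+\chi_2X$ to the hyperboloid. It equals $X^0$ for $r\le2r_0$. For $2r_0\le r\le3r_0$, its $C^1$ distance from $X^0$ is at most $C\rho^{-C}\|h\|_2$. For $r\ge3r_0$, it equals $X$ and $L^0$ is invertible. Hence $\Phi$ is a proper local diffeomorphism onto a simply connected space, and so it is a diffeomorphism. The metric $\mathfrak g=\Phi_*\tilde{\mathfrak g}$ is $(\delta,q)$-hyperbolic. It equals $\mathfrak h$ outside $\Phi(\{r\le3r_0\})\subset B(p,\rho)$.

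A point $x\notin B(p,\rho)$ has the form $X(r,v)$ with $r>3r_0$, and the radial curve is its geodesic to $p$. Put $\theta=\bar\xi/\xi_0$. Then $\bar P/P_0=a_h(\theta)$. Moreover, $P=e^bX(b,v)$, where $e^{2b}=-\{P,P\}$ and $|b|\le r_0$. Thus $a$, $x$ and $\theta$ lie in this order on a line. The assertions follow, with $\kappa=r/(r-b)$. □

**Lemma 2.** *Let $x$ and $a$ be as in Lemma 1.*

*(i) If $|x|\le3/4$ and $e\cdot(x-a)\ge s>0$, then $U_e(x)$ is an $s/5$-cut.*

*(ii) If $|x|\ge2/3$, then $U_{\rm rad}(x)$ is a $1/20$-cut.*

**Proof.** In case (i), $\log_xa=\kappa'(a-x)$ with $\kappa'\ge7/16$, and the covector $e\cdot dx$ has hyperbolic norm at most one. In case (ii), convexity of $d_{\mathfrak h}(o,\cdot)$ gives $\langle U_{\rm rad},\log_xa\rangle\le|a|-|x|\le-1/10$. In both cases, apply Lemma 1(iii). □

### 3.2. The Geodesic Model

Let $k\ge2$, $m\ge1$ and $n\ge4km$. Split the coordinates into blocks, $\mathbb R^n=V_0\oplus V_1\oplus\dots\oplus V_m$, with $\dim V_j=k$ for $j\ge1$. Let $\alpha=c\delta/m$ with $c$ sufficiently small, and define
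$$\varepsilon_0=1,\qquad s_j=\frac{\varepsilon_{j-1}}{20},\qquad l_j=\frac{s_j}{\sqrt k},\qquad\varepsilon_j=\alpha\,l_j^{\,q+1}. \tag{7}$$
The following oracle marks some of the queries. Each marked point has a level, a colour and a sign.

> **Algorithm 1: Resisting oracle.** Start with empty sets $\mathcal C_1,\dots,\mathcal C_m$. Answer geometric calls according to $\mathfrak h$. At a query $x$, apply the first applicable step.
>
> **Step 1:** If $|x|>3/4$, return $U_{\rm rad}(x)$.
>
> **Step 2:** If $|x_i|\ge3\varepsilon_j$ for a coordinate $i$ of some $V_j$ with $j\ge1$, return $U_e(x)$, where $e=\operatorname{sign}(x_i)e_i$.
>
> **Step 3:** If $|x-y|\le\varepsilon_j/10$ for some $y\in\mathcal C_j$, return $U_e(x)$, where $e=\omega(y)e_{i(y)}$. Use the earliest such $y$.
>
> **Step 4:** Take the largest $j$ for which fewer than $k$ points of $\mathcal C_j$ lie within Euclidean distance $s_j$ of $x$. Choose as the colour $i(x)$ a coordinate of $V_j$ used by none of these points. Choose $\omega(x)=\pm1$ with $\omega(x)x_{i(x)}\ge0$. Add $x$ to $\mathcal C_j$ and return $U_e(x)$, where $e=\omega(x)e_{i(x)}$.

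**Lemma 3.** *Algorithm 1 can answer any $k^m$ queries.*

**Proof.** Let $j<m$. By Step 3, the points of $\mathcal C_j$ are more than $2s_{j+1}$ apart. By Step 4, each has at least $k$ points of $\mathcal C_{j+1}$ within distance $s_{j+1}$. Hence $|\mathcal C_{j+1}|\ge k|\mathcal C_j|$. If no level is available in Step 4, then $|\mathcal C_1|\ge k$, so at least $k^m$ queries have already been answered. □

**Lemma 4.** *For any sequence of at most $k^m$ calls to Algorithm 1, there are a point $p$ and a metric as in Lemma 1, with $\rho=1/40$, such that all geometric answers are correct, every query satisfies $|x-p|\ge1/20$, and every returned vector is an $\varepsilon_m/10$-cut.*

**Proof.** *Choice of $p$.* Consider the lines named in geometric calls, one line through each query, and the lines through pairs of distinct queries. There are at most $k^{2m}$ of them. By a volume comparison, the ball of radius $1/2$ in $V_0$ contains at least $2^{3km}$ points at mutual distances at least $1/4$. A line passes within $1/20$ of at most seven of these points. Since $2^{3km}>7k^{2m}$, we can choose $p$ among them at distance at least $1/20$ from all the lines.

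For every metric supplied by Lemma 1, the named lines are still complete geodesics, and the metric near them is $\mathfrak h$. By uniqueness of geodesics, the geometric answers are correct.

*Viewing directions.* If $\|h\|_2\le c$ and $x$ is a query, then $\theta\mapsto\Theta(x,a_h(\theta))$ has Lipschitz constant at most $C\|h\|_2\le1/2$, by (4). Let $\theta_h(x)$ be its fixed point. It is the direction in Lemma 1. For queries $x,x'$ and two such functions $h,h'$, inequalities (4) and (5) give
$$|\theta_h(x)-\theta_{h'}(x')|\le C(|x-x'|+\|h-h'\|_1), \tag{8}$$
$$|\theta_h(x)-\theta_h(x')|\ge|x-x'|/100. \tag{9}$$
Also, $\theta_h(x)=a+\nu(x-a)$ with $a=a_h(\theta_h(x))$ and $0\le\nu\le C$. Thus, for each coordinate $i$,
$$|\theta_h(x)_i|\le C(|x_i|+|a_i|). \tag{10}$$

*Construction of $h$.* Fix a smooth radial function $\beta$ with values in $[0,1]$, equal to $1$ on $B(0,1/1000)$ and to $0$ outside $B(0,1/500)$. Fix a smooth function $\tau$ on $\mathbb R$ which is the identity on $[-1,1]$, satisfies $|\tau'|\le1$, and has $\tau'=0$ outside $[-2,2]$. Let $\pi_j$ be the projection onto $V_0\oplus\dots\oplus V_{j-1}$. Successively for $j=1,\dots,m$, put $\theta^y=\theta_{h_1+\dots+h_{j-1}}(y)$ for $y\in\mathcal C_j$, and define
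$$h_j(\theta)=-\varepsilon_jl_j\sum_{y\in\mathcal C_j}\omega(y)\,\tau\!\left(\frac{\theta_{i(y)}}{l_j}\right)\beta\!\left(\frac{\pi_j(\theta-\theta^y)}{s_j}\right).$$
We prove by induction that
$$\|h_j\|_1\le C\sqrt k\,\varepsilon_j\le C\alpha s_j,\qquad\|h_j\|_{q+2}\le C\alpha. \tag{11}$$
Since $m\alpha=c\delta$, these bounds ensure that all the directions are defined.

The functions $h_1,\dots,h_{j-1}$ do not depend on the blocks $V_j,\dots,V_m$, and $p\in V_0$. Step 2 did not apply to any marked point. Hence (6) and (10) give
$$|\theta^y-\pi_j\theta^y|\le C\sqrt k\,\varepsilon_j\le C\alpha s_j.$$
Two points of $\mathcal C_j$ with the same colour are more than $s_j$ apart. By (9), the corresponding vectors $\pi_j\theta^y$ are at least $s_j/200$ apart. Terms of the same colour therefore have disjoint supports.

Evaluate an $r$th derivative of $h_j$ on unit vectors. By the Cauchy–Schwarz inequality, the terms in which $\tau$ is differentiated $r_1$ times contribute at most
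$$C\,N_{r_1}\,\varepsilon_j\,l_j^{1-r_1}s_j^{r_1-r},\qquad N_0=k,\quad N_1=\sqrt k,\quad N_{r_1}=1\ \ (r_1\ge2).$$
Since $s_j=\sqrt k\,l_j$, this is at most $C\sqrt k\,\varepsilon_j$ for $r\le1$ and at most $C\varepsilon_jl_j^{1-r}$ for $r\ge2$. This proves (11). We apply Lemma 1 to $h=h_1+\dots+h_m$.

*Validity of the answers.* Step 1 is covered by Lemma 2(ii). Let $i$ be a coordinate of $V_j$, where $j\ge1$. We have $|\partial_ih_j|\le\varepsilon_j$ and
$$|\partial_ih-\partial_ih_j|\le C\alpha\sum_{j'>j}s_{j'}\le\varepsilon_j/10. \tag{12}$$
The denominator in (6) lies in $[0.9,1.1]$, so $|a_i|\le2\varepsilon_j$. In Step 2, it follows that $e\cdot(x-a)\ge\varepsilon_j$.

In Steps 3 and 4, the answer comes from some $y\in\mathcal C_j$ with $|x-y|\le\varepsilon_j/10$. Put $i=i(y)$ and $\theta=\theta_h(x)$. By (8), (10) and (11),
$$|\theta-\theta^y|\le C\alpha s_j<s_j/1000,\qquad|\theta_i|\le C\varepsilon_j<l_j.$$
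Thus $\partial_ih_j(\theta)=-\omega(y)\varepsilon_j$, and (12) gives $-\omega(y)a_i\ge0.8\,\varepsilon_j$. Since $\omega(y)x_i\ge-\varepsilon_j/10$, we obtain $e\cdot(x-a)\ge\varepsilon_j/2$. Lemma 2(i) completes the proof. □

**Theorem 1.** *Let $k\ge2$, $m\ge1$, $n\ge4km$ and $\varepsilon\le\varepsilon_m/10$. In the geodesic model, every deterministic algorithm which solves HS$(\varepsilon)$ for all $(\delta,q)$-hyperbolic metrics needs more than $k^m$ calls in the worst case. In particular:*

*(a) If $q=0$, $\gamma\in(0,1]$, $\varepsilon$ is small in terms of $\gamma$ and $\delta$, and $n\ge(\ln(1/\varepsilon))^{10/\gamma}$, then it needs $\varepsilon^{-2+\gamma}$ calls.*

*(b) If $q=0$, $n\ge8$ and $\varepsilon=(c\delta/n)^n$, then it needs $2^{\lfloor n/8\rfloor}$ calls.*

*(c) If $q\ge1$, $n$ is large in terms of $q$ and $\delta$, and $\varepsilon=2^{-n}$, then it needs $n^{c\ln n}$ calls.*

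**Proof.** Run the algorithm against Algorithm 1 for $k^m$ calls. By Lemmas 3 and 4, this is a valid run on an instance in which all queries satisfy $d(x,p)\ge1/30>\varepsilon$.

If $q=0$, then $\varepsilon_m=(\alpha/(20\sqrt k))^m$. For (a), put
$$\Lambda=\ln(1/\varepsilon),\qquad k=\lceil\Lambda^{9/\gamma}\rceil,\qquad m=\lfloor(2-\gamma/2)\Lambda/\ln k\rfloor.$$
For large $\Lambda$, we have $4km\le\Lambda^{10/\gamma}$, $k^m\ge\varepsilon^{-2+\gamma}$ and
$$\ln(10/\varepsilon_m)\le(1-\gamma/4+2\gamma/9+o(1))\Lambda\le\Lambda.$$

For (b), take $k=2$ and $m=\lfloor n/8\rfloor$.

For (c), take the largest $m$ with $(q+1)^m\le\sqrt n$, and let $k=\lfloor n/(4m)\rfloor$. By (7), $\ln(1/\varepsilon_m)\le C(q+1)^m\ln(n/\delta)=o(n)$. □

### 3.3. The Known Model

When the metric is known, a lens cannot be hidden. We use many lenses instead, arranged so that a query gives on average only $O(1/n)$ bits about which of them contains $p$.

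**Theorem 2.** *Let $n\ge9$ and $\varepsilon\le(\delta/n)^C$. There is a $(\delta,q)$-hyperbolic metric for which every deterministic algorithm needs at least $cn^2\ln(1/\varepsilon)$ queries, in the worst case, to solve HS$(\varepsilon)$ in the known model.*

**Proof.** Let $k=\lfloor(n-1)/2\rfloor\ge4$ and $0<t\le c\delta n^{-3}$. Put $Q=\lfloor\frac1{10}k^2\ln(1/t)\rfloor$, so that $Q\le1/t$.

*A random lens.* Choose $w$ uniformly in $[0,t]^k$, and let
$$p=\big(0,\,w,\,\sqrt{1/4-|w|^2}\big)\in\mathbb R^k\times\mathbb R^k\times\mathbb R\subset\mathbb R^n.$$
Independently, tile $\mathbb R^n$ by a uniformly shifted grid of cubes of side $t^9$. Give the cubes independent uniform colours in $\{1,\dots,k\}$. On a cube of colour $i$, let $h(\theta)$ be $\lambda\theta_i$ times a cutoff which vanishes near the boundary and equals one at distance at least $t^{12}/2$ from it. A product of one-dimensional cutoffs gives $\|h\|_{q+2}\le\lambda t^{-C}$.

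Take $\lambda=t^{C_1}$, where $C_1\ge18$ depends only on $q$ and is so large that $|a_h-p|\le t^{18}$ and Lemma 1 applies with $\rho=t^{16}$ and with $t^{11}$ in place of $\delta$. Where the cutoff is identically one, (6) becomes
$$a_h(\theta)=p+\lambda e_i. \tag{13}$$

*The oracle.* Let $\mu=\lambda t$. Round each query $x$ to a point $y$ of a fixed $\mu$-net of $\mathbb B$ with at most $(3/\mu)^n$ elements. Maintain a box of values of $w$, initially $[0,t]^k$, and apply the first applicable rule. Marked points are counted with multiplicity.

1. If $|y|\ge1/2-t^{11}$, return the gradient of $d(o,\cdot)$ at $x$.
2. If $y$ is within $2t^3$ of an opened point, return $U_e(x)$ with the vector $e$ of that point.
3. If fewer than $k/2$ marked points lie within $t^3$ of $y$, mark $y$ and return $U_e(x)$, with $e$ chosen as follows. If $y_i\ge\lambda/(2k)$ for some $i\le k$, take $e=e_i$ and say that $y$ *forbids* this one colour $i$. Otherwise, take $e=-k^{-1/2}(e_1+\dots+e_k)$.
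4. Otherwise, *open* $y$. Replace a longest side of the box by its end quarter farther from the corresponding coordinate of $y$. Return $U_e(x)$, where $e$ is the signed coordinate vector pointing from that quarter towards $y$.

The opened points are more than $2t^3$ apart, and each has at least $k/2$ marked points within $t^3$. In $Q$ queries, at most $2Q/k$ points are therefore opened. The final box has relative volume at least $4^{-2Q/k}$, and all its sides are at least $t^2$. Its evolution and the marks depend only on the rounded queries.

*Good lenses.* Fix a sequence of $Q$ rounded queries. Call a lens *good* if:

- (G1) $w$ lies in the final box, and $p$ is at distance at least $t^5$ from the rounded queries and from all lines through two of them;
- (G2) every $\Theta(y,p)$ is at distance at least $t^{12}$ from the boundary of its cube;
- (G3) no marked $y$ forbids the colour of the cube containing $\Theta(y,p)$.

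Given that $w$ lies in the final box, $p$ is within $t^5$ of a fixed line with probability at most $3t^3$. This is seen by projecting onto two coordinates of $w$. As $3Q^2t^3\le1/2$, condition (G1) has probability at least $\frac12\,4^{-2Q/k}$. Given $p$, condition (G2) has probability at least $1-2nQt^3\ge1/2$.

Under (G1), inequality (5) shows that two marked points with directions in the same cube are within $2\sqrt n\,t^4\le t^3$ of each other. Applying Rule 3 to the last of them, we see that each cube receives a number $N\le3k/4$ of marked points. Its colour is allowed with probability at least $1-N/k\ge e^{-2N/k}$. Altogether, a lens is good with probability at least
$$\tfrac14\,4^{-2Q/k}e^{-2Q/k}\ge\tfrac14\,t^{k/2}.$$

*The manifold.* Sample $\lfloor t^{-k}\rfloor$ independent lenses. The probability that two centres are within $t^4$ of each other is at most $(2t)^k$. The probability that some sequence of rounded queries has no good lens is at most
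$$(3/\mu)^{nQ}\exp(-t^{-k/2}/8)\le\exp\big(Ct^{-1}\ln^2(1/t)-t^{-2}/8\big)<1/2.$$
Fix a sample for which neither event occurs. The lenses are disjoint, and together they define a $(t^{11},q)$-hyperbolic metric. Run any algorithm for $Q$ queries on this manifold, and let $p$ be the centre of a good lens. All queries satisfy $d^2(x,p)\ge t^{10}/8$.

*Validity of the answers.* In Rule 1, $d^2(o,p)-d^2(o,x)\le Ct^{11}$. Hence (2) gives
$$2d(o,x)\langle u,\exp_x^{-1}p\rangle\le-\tfrac12d^2(x,p).$$
Since $d(o,x)\le1+d(x,p)$, the answer is a $ct^{10}$-cut.

In the other rules, $|x|\le1/2-t^{11}/2$. A point of $[x,p]$ at distance at least $t^4/2$ from $p$ has norm at most $1/2-t^{15}/4<1/2-2\rho$. All centres have norm $1/2$, so the geodesic in Lemma 1(ii) misses the other lenses. It is therefore the geodesic from $x$ to $p$ in our manifold, and Lemma 2(i) applies.

In Rules 2 and 4, we have $e\cdot(x-a)\ge t^2-2t^3-\mu-t^{18}\ge t^2/2$. In Rule 3, inequality (4) gives $|\theta-\Theta(y,p)|\le Ct^{13}<t^{12}/2$. By (G2) and (G3), formula (13) holds with a colour not forbidden by $y$. For both choices of $e$,
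$$e\cdot(x-a)\ge\lambda/(2k)-\mu\ge\lambda/(4k).$$

Thus all answers are $t^{C_1+1}$-cuts, and no query is within $t^{C_1+1}$ of $p$. The choice $t=\varepsilon^{1/(C_1+1)}$ proves the theorem. □

## 4. Applications

### 4.1. An Application to Variational Inequality Problems

Let $G$ be a vector field which is $1$-Lipschitz with respect to parallel transport. The unconstrained variational inequality asks for a zero of $G$. We consider fields satisfying the strict Minty condition
$$G(p)=0,\qquad\langle G(x),\exp_x^{-1}p\rangle<0\quad\text{for all }x\ne p. \tag{14}$$
This condition does not imply pseudomonotonicity. Its non-strict form is, however, the consequence of pseudomonotonicity on which extragradient proofs rest, including that of [5, Lemma 7].

**Theorem 3.** *Let $k\ge2$, $m\ge1$ and $n\ge4km$. For every deterministic algorithm making at most $k^m$ field evaluations and geometric calls, there are a $(\delta,q)$-hyperbolic metric, a point $|p|\le1/2$ and a $1$-Lipschitz field satisfying (14) such that $\|G\|\ge c\varepsilon_m/n$ at every evaluated point.*

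*In particular, let $q=0$, $\gamma\in(0,1]$ and $n=\lceil(\ln(1/\varepsilon))^{20/\gamma}\rceil$, with $\varepsilon$ small in terms of $\gamma$ and $\delta$. Then reaching $\|G\|\le\varepsilon$ requires $\varepsilon^{-2+\gamma}$ calls in the worst case.*

**Proof.** Pass the queries $x_1,\dots,x_N$ and the geometric calls to Algorithm 1. At $x_\nu$, it selects a field $U_\nu$ among the $2n+1$ fields $U_{\pm e_i}$ and $U_{\rm rad}$. Let $b=c\varepsilon_m$. For each such field $U$, define
$$w_U^\nu(x)=\max\big(\{0\}\cup\{4b-d_{\mathfrak h}(x,x_j):j\le\nu,\ U_j=U\}\big),$$
$$f_U(x)=\min\Big\{w_U^N(x),\ \min_{j\le N}\big[w_U^j(x_j)+d_{\mathfrak h}(x,x_j)\big]\Big\}.$$
The functions $w_U^\nu$ are $1$-Lipschitz for $d_{\mathfrak h}$ and increase with $\nu$. Therefore
$$f_U(x_\nu)=\min_{j\le\nu}\big[w_U^j(x_j)+d_{\mathfrak h}(x_\nu,x_j)\big].$$
Thus the value of $G_0=\sum_Uf_UU$ at $x_\nu$ is known at time $\nu$. We answer with $G_0(x_\nu)/(Cn)$.

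Let $j$ be the first index with $d_{\mathfrak h}(x_j,x_\nu)\le b$, and let $U=U_j$. Every query $x_{j'}$ within $b$ of $x_\nu$ has $w_U^{j'}(x_{j'})\ge2b$. Hence $f_U(x_\nu)\ge b$.

Now choose $p$ and the metric by Lemma 4. On the ball of radius $4b$ about $x_j$, the metric is hyperbolic and $\|\nabla U_j\|\le C$. On this ball we also have $\langle U_j,\exp^{-1}p\rangle<0$. For the radial field, this follows from Lemma 2(ii). For the other fields, the pairing is $C$-Lipschitz there and is at most $-\varepsilon_m/10$ at the centre.

We claim that $\|G_0(x_\nu)\|\ge cb$. This is clear if only the radial term is present. Otherwise, $|x_\nu|\le4/5$. Pairing with $\exp_{x_\nu}^{-1}p$ bounds the radial coefficient by $C\|G_0\|$, so the sum of the other terms has norm at most $C\|G_0\|$. Opposite fields cannot both be present, and $\mathfrak h$ is uniformly comparable to the Euclidean metric at $x_\nu$. Hence every coefficient is at most $C\|G_0\|$, which proves the claim.

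Finally, set
$$G(x)=\frac1{Cn}\left(G_0(x)-\min\Big\{1,\min_jd(x,x_j)\Big\}\frac{\exp_x^{-1}p}{\max\{1,d(x,p)\}}\right).$$
The last quotient is bounded and $C$-Lipschitz by Hessian comparison. Thus $G$ is $1$-Lipschitz for a suitable $C$. It satisfies (14) and agrees with all the answers. For the last assertion, use the parameters of Theorem 1(a) with $\gamma/2$ and accuracy $Cn\varepsilon$. □

### 4.2. An Application to Constrained Equilibrium Problems

Every solution of an equilibrium problem belongs to $K$. Theorems 1 and 2 therefore apply to every deterministic method which sees $K$ only through separating half-spaces and is not given a feasible point. This is so even for $g=0$, which satisfies assumptions (A1)–(A4) of [5]. The results do not apply to methods which can minimize over $K$.

## 5. Matching Upper Bounds

Parts (i)–(iii) below are known in substance; see [11,19–21]. Part (iv) shows that Theorem 1(c) has the correct order.

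**Proposition 1.** *Let the metric be $(\delta,q)$-hyperbolic, and let $\varepsilon\le1/20$.*

*(i) In the known model, $O(n^2\ln(1/\varepsilon))$ queries solve HS$(\varepsilon)$.*

*(ii) In the geodesic model, $O(\varepsilon^{-2})$ calls solve HS$(\varepsilon)$.*

*(iii) For a $1$-Lipschitz field satisfying (14) with $|p|\le1/2$, an extragradient method reaches $\|G\|\le\varepsilon$ in $O(\varepsilon^{-2})$ calls.*

*(iv) If $q\ge1$, then $(n\ln(1/\varepsilon))^{O(\ln\ln(1/\varepsilon))}$ calls solve HS$(\varepsilon)$ in the geodesic model.*

**Proof.** (i) By [11], every compactly supported, absolutely continuous probability measure on an $n$-dimensional Hadamard manifold admits a point $x$ such that each $T(x,u)$ has measure at least $1/(n+1)$. Query such a point for the normalized volume on the undiscarded part of the ball of radius two about $o$. The set $K$ is never discarded, and its initial relative volume is at least $(c\varepsilon)^n$.

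(ii) Start at $o$ and put $x^+=\exp_x(-\varepsilon u/3)$. By (3), each step decreases $d^2(x,p)$ by at least $\varepsilon^2/3$.

(iii) Starting at $o$, use the corrected extragradient step of [20]:
$$y=\exp_x(-G(x)/3),\qquad v=\exp_y^{-1}x-G(y)/3,\qquad x^+=\exp_yv.$$
The Lipschitz condition gives $\|v\|\le d(x,y)/3$. By (2), (3) and (14),
$$d^2(x^+,p)-d^2(x,p)\le3\|v\|^2-d^2(x,y)\le-\tfrac2{27}\|G(x)\|^2.$$
Summing proves the assertion.

(iv) Let $Y=-\exp^{-1}p$. Within distance three of $p$, we have $I\le\nabla Y\le CI$ and $\|\nabla^2Y\|\le C$. Indeed, $\nabla Y$ is determined by the boundary value problem for Jacobi fields from $p$. This problem is coercive, and its coefficients are Lipschitz in the endpoint because $R$ and $\nabla R$ are bounded. Hence the parallel transport of $Y(\exp_xy)$ to $x$ equals $v+Ay+O(\|y\|^2)$, where $(v,A)=(Y(x),\nabla Y(x))$.

We produce an $r$-cut at $x$, with $r=c\sqrt\varepsilon$, unless a query solves the problem first. Let $\mathcal D$ be the set of pairs $(v,A)$ with $\|v\|\le r$, $A$ symmetric and $I\le A\le CI$. At the centroid $(v',A')$ of its undiscarded part, put $y=-(A')^{-1}v'$ and query $\exp_xy$. For the transported answer $u$, the true pair satisfies
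$$\langle u,v+Ay\rangle\ge\varepsilon/2. \tag{15}$$
Discard the pairs for which the left-hand side is negative. By Grünbaum's inequality, this removes at least a fraction $1/e$ of the volume.

If a pair in $\mathcal D$ satisfied all the inequalities (15), the homothetic copy of $\mathcal D$ about it with ratio $\varepsilon/4$ would survive. This is impossible after $Cn^2\ln(1/\varepsilon)$ queries. Consider then the closed convex set of all $v$ which satisfy these inequalities with some symmetric $A$ between $I$ and $CI$. It contains $Y(x)$ and misses the ball of radius $r$. Its element of least norm, normalized, is an $r$-cut.

After $O(\ln\ln(1/\varepsilon))$ levels of this recursion, we have cuts of constant margin and can apply (ii). The displacements at the successive levels sum to at most one. □

## 6. Conclusions

An arbitrarily small variation of the curvature changes the deterministic complexity of half-space methods. With a known metric and small $\varepsilon$, it costs a factor of order $n$ in the worst case. With access to the metric along geodesics, it rules out polynomial methods. Under curvature bounds alone, the exponents of the subgradient and extragradient methods are then optimal already in polylogarithmic dimension. Our proofs do not cover randomized algorithms, pseudomonotone fields, or subgradient oracles of a single convex function.
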